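# Lying by Omission: Learning When the Monitor Looks at the Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

In a monitored Markov decision process, a monitor decides which rewards the agent sees. Convergence guarantees assume that the monitor is truthful: it may hide a reward but never alter it. But what if hiding depends on the reward's value, in a way the agent does not know? Then three reward values are enough to defeat every algorithm. We show that learning is possible whenever the reward distributions belong to a known family with monotone likelihood ratios. Mean rewards may remain unidentifiable, but their differences can be estimated at the parametric rate, with no assumption of completeness, separation, or smoothness. Among families closed under exponential tilting, this condition is also necessary. Finally, we determine the cost of not knowing the monitor. With $K$ actions, likelihood ratios at most $B$, and every reward shown with probability at least $\rho$, the worst-case regret is $\tilde\Theta(\sqrt{(K+B)T/\rho})$, against $\tilde\Theta(\sqrt{KT/\rho})$ for a known monitor.

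## 1 Introduction

Reinforcement learning (RL) agents often receive rewards through a sensor or a person, and some of those rewards never arrive. Monitored Markov decision processes (Mon-MDPs) [2] model this with a second process, the monitor. Parisi, Kazemipour, and Bowling [1] explore Mon-MDPs by steering the agent to its least-visited state-action pair, and replace hidden rewards with the average of the displayed ones. They conclude that the agent converges to an optimal policy if all pairs are reachable, all rewards can be observed, and the monitor is truthful.

One of their benchmarks has a special feature. The *Random Monitor* always shows a zero reward, and shows any other reward half of the time. It therefore looks at the reward before deciding. This is harmless for deterministic rewards, as in nearly all of their environments. With noisy rewards, it can mislead any agent (Table 1).

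| | World 1 | World 2 |
|---|---|---|
| `SAFE` pays | $1/2$ | $1/2$ |
| `GAMBLE` pays 1 (otherwise 0) with probability | $2/3$ | $1/3$ |
| Value that is always shown | $0$ | $1$ |
| Probability of showing any other value | $1/2$ | $1/2$ |
| Optimal action | `GAMBLE` | `SAFE` |

**Table 1: When truthfulness is not enough.** World 1 uses the Random Monitor and World 2 its mirror image. In both, `SAFE` is displayed half of the time, while `GAMBLE` displays 0, 1, or nothing with probability $1/3$ each. Both worlds satisfy the three assumptions above and produce identically distributed data. Every algorithm has linear regret in one of them.

The convergence guarantee thus needs another hypothesis. One could require hiding to be independent of the reward, but sensors miss weak signals and users report extreme experiences.

*When can an agent learn to act optimally under an unknown monitor that hides rewards according to their value, and at what cost?* Our answer uses the fact that a policy depends only on differences between mean rewards. The monitor cancels in the ratio of two displayed reward distributions. We prove that, for families with monotone likelihood ratios, this ratio controls the difference of the two distributions with a universal constant (Lemma 1). This gives a new reward model, a characterization of learnability, and regret bounds that are tight up to logarithms.

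## 2 Problem Formulation

A Mon-MDP couples two finite processes. At each step, the agent executes an environment state-action pair $e=(s^E,a^E)$ and a monitor pair $j=(s^M,a^M)$. There are $K$ environment pairs. Pair $e$ generates a reward $r\in[0,1]$ from a distribution $p_e$ with mean $R(e)$. The monitor generates its own bounded reward, and its next state depends on both pairs. The agent maximizes the sum of both rewards, discounted by $\gamma\in(0,1)$. States and monitor rewards are always observed.

We call a reward model $\widehat R$ **$\varepsilon$-accurate** if, for some reference pair $e_0$,

$$
\big|\widehat R(e)-\big(R(e)-R(e_0)\big)\big|\le\varepsilon\qquad\text{for all } e .
$$

Using $\widehat R$ in place of $R$ shifts the value of every policy by the same constant, up to an error of $\varepsilon/(1-\gamma)$. Planning with $\widehat R$ therefore loses at most $2\varepsilon/(1-\gamma)$. The order of the means would not be enough, because rewards are traded against one another and against monitor costs.

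### 2.1 Truthful Monitors: When Hiding Depends on the Value

As in [1], what the agent sees depends on $r$ and $j$. A truthful monitor shows $r$ with some probability $m_j(r)$, and otherwise shows $\bot$. The functions $m_j$ are unknown and arbitrary. We call their average over $j$ the **visibility** $m$.

We assume that the joint process is communicating and that $m\ge\rho$ for some $\rho>0$. With finitely many reward values, the second assumption only says that each value can be shown by some monitor pair.

To **sample** $e$, the agent draws $j$ uniformly, travels to the goal $(e,j)$, and records what is displayed. The result is a draw $r\sim p_e$, shown with probability $m(r)$. Following [1], let $\bar D$ bound the *goal-relative diameter* of the agent's goal-conditioned policy, i.e., its expected time to reach any goal from any state. A sample then takes at most $\bar D+1$ expected steps.

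The average displayed reward converges to $\mathbb E[m(r)r]/\mathbb E[m(r)]$. Under the Random Monitor, a fair coin paying 0 or 1 appears to be worth $1/3$, and an agent that averages will refuse to pay $0.4$ for it.

### 2.2 Related Work

**Partially observable rewards.** The reward models of [1, 2] average the displayed rewards. So does the algorithm of Kazemipour et al. [3], which comes with a finite-sample bound. Guinet et al. [4] study bandits in which censoring depends on the action and the history. These methods do not correct for dependence on the current reward.

**Rewards missing not at random.** Mahrooghi et al. [5] obtain bandit regret bounds when hiding depends on the reward. They also let it depend on the arm, so their model and ours are incomparable. In exchange, they need an observed mediator, a completeness condition, and a well-conditioned inverse problem. Wang et al. [6] and Wei et al. [7] study offline policy evaluation with data missing not at random.

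**Outcome-dependent selection.** In statistical terms, the environment pair is a nonresponse instrument: it affects hiding only through the reward. Tang et al. [8] eliminate the unknown selection function by modeling the instrument given the outcome, and we use their device. That literature [8–10] identifies the outcome distributions by requiring the instrument to change them sufficiently. This requirement degenerates when reward distributions are close, which is where the hard bandit instances lie. It is also classical that odds ratios survive selection [11], but odds ratios alone do not determine differences of means.

## 3 Reward Models From Likelihood Ratios

> **Algorithm 1: Reward Model by Classification**
>
> **Input:** reference pair $e_0$, integer $B\ge1$, sample size $N$, finite set $\mathcal P_N$ of densities. Let $W=B+K-1$.
>
> 1. Take $N$ samples. Each time, choose $e_0$ with probability $B/W$ and each other pair with probability $1/W$.
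> 2. For each $e\ne e_0$, find $(\hat p,\hat q)\in\mathcal P_N^2$ maximizing
> $$\prod_{r\text{ shown at }e_0}\frac{B\hat p(r)}{B\hat p(r)+\hat q(r)}\ \prod_{r\text{ shown at }e}\frac{\hat q(r)}{B\hat p(r)+\hat q(r)},$$
> and set $\widehat R(e)=\operatorname{mean}(\hat q)-\operatorname{mean}(\hat p)$.
> 3. Set $\widehat R(e_0)=0$.

Algorithm 1 learns to guess which of two pairs produced a displayed reward. The correct conditional probability does not involve the monitor.

The fitted densities need not be close to the true ones. If all pairs have the same density $p$, the data determine only the product $mp$. We will show that the errors in $\hat p$ and $\hat q$ cancel.

**Definition 1.** A *reward family* $\mathcal P$ is a nonempty set of probability densities with respect to a common probability measure $\nu$ on $[0,1]$, each bounded above and away from zero. It is *ordered* if $q/p$ is monotone for all $p,q\in\mathcal P$. It is *$B$-bounded* if $q/p\le B$ for all $p,q\in\mathcal P$.

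Being ordered is the monotone likelihood ratio property [12]. Examples include Bernoulli rewards, rescaled binomial rewards with a fixed number of trials, and clipped Gaussian or Laplace rewards of known scale. The agent knows $\mathcal P$, and every $p_e$ belongs to it. Integrals are with respect to $\nu$ unless stated otherwise.

An ordered family has a natural coordinate. Fix $p_*\in\mathcal P$, and let $\theta(p)$ be the signed change of $\log(p/p_*)$ from the left end of the support to the right end. The function $\log(q/p)$ is monotone, changes by $\theta(q)-\theta(p)$, and has infimum at most zero and supremum at least zero. Hence

$$
\|\log(q/p)\|_\infty\le|\theta(q)-\theta(p)|. \tag{1}
$$

If $\mathcal P$ is $B$-bounded, the values of $\theta$ lie in an interval of length $2\log B$. Cut it into pieces of length $1/N$, and let $\mathcal P_N$ contain one member from each occupied piece. Then $|\mathcal P_N|\le1+2N\log B$, and every member of $\mathcal P$ is within a factor $e^{\pm1/N}$ of a member of $\mathcal P_N$.

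**Lemma 1 (Ratios control differences).** *For any four members $p,q,p',q'$ of an ordered family,*

$$
\int\big|(q-p)-(q'-p')\big|\;\le\;4\int p\,\Big|\frac qp-\frac{q'}{p'}\Big| .
$$

*Proof.* We first show that bounded monotone functions $f,g$ with mean zero, under any distribution, satisfy

$$
\mathbb E|fg|\le3\,|\mathbb E[fg]| . \tag{2}
$$

After changing signs, both are nondecreasing. Write $f=f_+-f_-$ and $g=g_+-g_-$. The sets $\{f>0>g\}$ and $\{g>0>f\}$ cannot both be nonempty, since each would lie strictly to the right of the other. By symmetry, assume $f_-g_+=0$.

Let $a=\mathbb Ef_+=\mathbb Ef_-$ and $b=\mathbb Eg_+=\mathbb Eg_-$. Chebyshev's inequality for monotone functions gives

$$
\mathbb E[f_+g_+]\ge ab,\qquad \mathbb E[f_-g_-]\ge ab,\qquad \mathbb E[f_+g_-]\le ab .
$$

The positive part of $fg$ thus has at least twice the expectation of its negative part, which proves (2).

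Now take $f=p/p'-1$ and $g=q'/p'-1$. Both are monotone and have mean zero under $p'$. With $z=q-pq'/p'$, we have

$$
(q-p)-(q'-p')=z+p'fg .
$$

The left side integrates to zero, so $|\int p'fg|\le\int|z|$. By (2), $\int p'|fg|\le3\int|z|$. The left side therefore has $L^1$ norm at most $4\int|z|$, as claimed. ∎

**Theorem 1.** *Let $\mathcal P$ be ordered and $B$-bounded, and let $\ell=1+\log(K|\mathcal P_N|^2/\delta)$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-accurate model with*

$$
\varepsilon=12\sqrt{\frac{(K+B)\,\ell}{\rho N}} .
$$

*This holds even if, before each pair is drawn, an adversary who knows the past chooses a new visibility $m_t\ge\rho$.*

*Proof.* Fix $e\ne e_0$, and write $p=p_{e_0}$, $q=p_e$, $L=q/p$, and $\phi=L/(B+L)$. For a candidate $(p',q')\in\mathcal P_N^2$, define $L'$ and $\phi'$ in the same way, and let

$$
h^2=\int p\,\big(\sqrt L-\sqrt{L'}\big)^2 .
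$$

The square root of the candidate's objective divided by that of $(p,q)$ is a product $Z_1\cdots Z_N$. Here $Z_t=\sqrt{\phi'/\phi}$ if sample $t$ is shown at $e$, and $Z_t=\sqrt{(1-\phi')/(1-\phi)}$ if it is shown at $e_0$, both evaluated at the displayed reward. Otherwise $Z_t=1$.

With $c=\sqrt{\phi\phi'}+\sqrt{(1-\phi)(1-\phi')}\le1$,

$$
\mathbb E[Z_t\mid\text{past}]=1-\frac1W\int m_t\,(Bp+q)(1-c).
$$

Moreover,

$$
1-c\;\ge\;\frac{1-c^2}{2}\;=\;\frac{B\,(\sqrt L-\sqrt{L'})^2}{2(B+L)(B+L')} .
$$

Using $Bp+q=p(B+L)$, $L'\le B$, and $m_t\ge\rho$, we obtain $\mathbb E[Z_t\mid\text{past}]\le1-\rho h^2/(4W)$. Markov's inequality gives

$$
\Pr\big[Z_1\cdots Z_N\ge\exp(-1)\big]\le\exp\Big(1-\frac{\rho Nh^2}{4W}\Big). \tag{3}
$$

Some candidate approximates both $p$ and $q$ within a factor $\exp(\pm1/N)$. For that candidate, every $Z_t$ is at least $\exp(-1/N)$. The maximizer therefore always has $Z_1\cdots Z_N\ge\exp(-1)$. By (3) and a union bound over pairs and candidates, with probability at least $1-\delta$ every maximizer satisfies

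$$
h^2\le\frac{4W\ell}{\rho N}.
$$

Since $\int pL=1$, Cauchy–Schwarz gives $\int p|L-L'|\le2h+h^2$. A function that integrates to zero has first moment on $[0,1]$ at most half its $L^1$ norm in absolute value. By Lemma 1, the error of $\widehat R(e)$ is at most $2(2h+h^2)$, which is at most $6h$ when $h\le1$. The error never exceeds 2, so the bound $6h$ also holds when $h>1$. ∎

**Corollary 1.** *If $\mathcal P$ is ordered and $B$-bounded, an $\varepsilon$-accurate model can be learned with probability $1-\delta$ in $\tilde O\big((\bar D+1)(K+B)/(\rho\varepsilon^2)\big)$ expected steps. If $\mathcal P$ is any ordered family, directed exploration [1] with this reward model yields a greedy policy that is almost surely optimal from some time on, without knowledge of $\rho$ or $B$.*

*Proof.* The first claim follows from Theorem 1 and the cost of a sample.

For the second, directed exploration with bounded goal-relative diameter visits every joint pair infinitely often [1, Theorem 1]. A uniformly random goal-conditioned policy suffices. For each $N$, simulate Algorithm 1 from the stored data: answer each request $(e,j)$ with the first observation of that joint pair not yet used in this simulation. Observations at successive visits are independent draws, so each simulation has the required distribution, and each eventually completes.

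Fix $e_0$, and use $B=\lceil\sqrt N\rceil$, $\delta=N^{-2}$, and the subfamily $\{p:|\theta(p)|\le\frac12\log B\}$. This subfamily is $B$-bounded by (1), and eventually contains every $p_e$. Theorem 1 and the Borel–Cantelli lemma give $\widehat R\to R-R(e_0)$ almost surely.

Empirical transitions and monitor rewards also converge. The optimal Q-function of the estimated model thus converges to $Q^*-R(e_0)/(1-\gamma)$, and its greedy actions are eventually optimal. ∎

### 3.1 Binary Rewards: A Harmonic Mean

For rewards in $\{0,1\}$, the estimator can be given in closed form and needs no bound $B$. Success probabilities may even be 0 or 1.

Take $n$ samples from each of two pairs with success probabilities $a$ and $b$. Let $u_a,u_b$ be the fractions of samples that display a one, and $f_a,f_b$ the fractions that display a zero. With $0/0=0$, define

$$
\hat x=\frac{u_b-u_a}{u_b+u_a},\qquad \hat y=\frac{f_a-f_b}{f_a+f_b},\qquad
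H(x,y)=\begin{cases}\dfrac{2xy}{x+y}&\text{if }xy>0,\\[4pt]0&\text{otherwise.}\end{cases}
$$

**Theorem 2.** *Let $\min\{m(0),m(1)\}\ge\rho_->0$ and $\max\{m(0),m(1)\}\ge\rho_+$.*

*(a) With probability at least $1-\delta$,*
$$
|H(\hat x,\hat y)-(b-a)|\le18\sqrt{\frac{\log(8/\delta)}{\rho_-n}} .
$$

*(b) For $\varepsilon\le1$, an $\varepsilon$-accurate model of $K\ge2$ pairs can be learned with probability $1-\delta$ from $O\big((K/\rho_++1/\rho_-)\,\varepsilon^{-2}\log(K/\delta)\big)$ samples.*

*Proof.* Relative entropy dominates squared Hellinger distance. By Chernoff's bound, an empirical frequency $\hat u$ of $n$ trials with mean $u$ therefore satisfies

$$
|\sqrt{\hat u}-\sqrt u|\le\tau:=\sqrt{\ell/n} \tag{4}
$$

with probability at least $1-2\exp(-\ell)$.

**(a)** Take $\ell=\log(8/\delta)$. The claim is trivial unless $\tau\le\sqrt{\rho_-}$. In that case, (4) shows that $u_a/m(1)$, $u_b/m(1)$, $f_a/m(0)$, $f_b/m(0)$ are within $\eta=3\tau/\sqrt{\rho_-}$ of $a$, $b$, $1-a$, $1-b$, respectively.

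By exchanging the two values and the two pairs if necessary, assume $s:=(a+b)/2\le1/2$ and $b\ge a$. Set

$$
x=\frac{b-a}{2s},\qquad y=\frac{b-a}{2(1-s)},
$$

so that $H(x,y)=b-a$. Since $(1-\hat x)u_b=(1+\hat x)u_a$,

$$
2s(x-\hat x)=(1-\hat x)\Big(b-\frac{u_b}{m(1)}\Big)-(1+\hat x)\Big(a-\frac{u_a}{m(1)}\Big).
$$

Thus $s|x-\hat x|\le\eta$. Likewise $(1-s)|y-\hat y|\le\eta$, so $|y-\hat y|\le2\eta$. As $H$ is 2-Lipschitz in each argument, $|H(\hat x,\hat y)-H(\hat x,y)|\le4\eta$.

If $a=b$, then $H(\hat x,y)=0$ and we are done. Otherwise $y/(x+y)=s$, and with $x'=\max\{\hat x,0\}$,

$$
|H(\hat x,y)-H(x,y)|=\frac{2y^2|x'-x|}{(x+y)(x'+y)}\le2s|\hat x-x|\le2\eta .
$$

The total error is at most $6\eta$.

**(b)** We first place every pair between two extreme ones, and then measure only the gap between those two.

Let $\ell=\log(8K/\delta)$, and sample each pair just often enough that $\tau\le\varepsilon\sqrt{\rho_+}/80$. Let $\hat u_e^v$ be the frequency with which $e$ displays $v\in\{0,1\}$. With probability $1-\delta/2$, (4) holds for all these frequencies. Then $\hat u_e^v$ is within

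$$
z_v=\tau\Big(2\max_e\sqrt{\hat u_e^v}+\tau\Big)\le\tau\big(2\sqrt{m(v)}+3\tau\big)
$$

of its mean. Put $\eta_v=z_v/m(v)$ and $\eta=\min\{\eta_0,\eta_1\}$, so that $\eta\le5\tau/\sqrt{\rho_+}\le\varepsilon/16$.

Let $\sigma=\max_eR(e)-\min_eR(e)$. The observable score $(\max_e\hat u_e^v-\min_e\hat u_e^v)/z_v$ is within 2 of $\sigma/\eta_v$. Choose the value $v$ with the larger score. Let $e_0$ and $e_1$ minimize and maximize $\hat u_e^v$, and write

$$
\hat u_e^v=(1-w_e)\hat u_{e_0}^v+w_e\hat u_{e_1}^v,\qquad w_e\in[0,1].
$$

The mean of $\hat u_e^v$ is an affine function of $R(e)$ with slope $\pm m(v)$, so

$$
\big|R(e)-R(e_0)-w_e\big(R(e_1)-R(e_0)\big)\big|\le\min\{\sigma,2\eta_v\}.
$$

If $\sigma\ge8\eta$, then $\sigma/\eta_v\ge\sigma/\eta-4\ge\sigma/(2\eta)$, so $\eta_v\le2\eta$. In either case, the right side is at most $8\eta\le\varepsilon/2$.

Finally, use (a) to estimate $R(e_1)-R(e_0)$ within $\varepsilon/2$ with probability $1-\delta/2$. Let $\widehat R(e)$ be $w_e$ times this estimate. ∎

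### 3.2 Learning Differences Without Learning Means: A Summary

When two reward distributions are far apart, their ratio locates them within the family. When they are close, their location is poorly determined, but it also has little effect on their difference. Lemma 1 shows that these effects balance at every scale. This is why our bounds contain no gap or condition number.

**Related Work.** The objective of Algorithm 1 is a two-group version of the pseudo-likelihood in [8]. Oversampling a reference distribution is familiar from noise-contrastive estimation [13], and the square-root likelihood argument leading to (3) is standard [14]. To our knowledge, Lemma 1 and the resulting uniform guarantees for differences of means are new.

## 4 Matching Lower Bounds

Our hard instances are **priced bandits**. There is one environment state, and each of the $K$ actions has a known price $c_e\in[0,1]$. This is a Mon-MDP whose monitor remembers the last action and charges for it on the next step, scaled by $1/\gamma$ under discounting. All monitor states have the same visibility $m$. Regret over $T$ rounds is measured against the largest $R(e)-c_e$.

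### 4.1 Which Families Are Learnable?

A family is *learnable* if some algorithm's recommended policy is optimal with probability tending to one, in every Mon-MDP of Section 2 with reward distributions in the family.

The *tilts* of $p$ are the densities $p_\lambda\propto p(r)\exp(\lambda r)$, for $\lambda\in\mathbb R$. Many standard families are closed under tilting. Examples are all positive distributions on a finite set, and full exponential families whose sufficient statistics include the reward.

**Theorem 3.** *For a reward family closed under tilting, the following are equivalent: (i) it is learnable; (ii) it is ordered; (iii) it consists of the tilts of a single density.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Corollary 1.

Suppose that $p$ and $\tilde p$ belong to the family and are not tilts of each other. Then $\nu$ is not a point mass. Let $A$ and $\tilde A$ be their log moment generating functions. The means $A'$ and $\tilde A'$ increase strictly over the same open interval, and the variances $A''$ and $\tilde A''$ are positive.

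We first use the classical fact that the variance function determines such a family [15]. Tilt $\tilde p$ so that $A'(0)=\tilde A'(0)$, and define $\psi$ by $\tilde A'(\psi(\lambda))=A'(\lambda)$. If equal means always gave equal variances, then $\psi'=1$, hence $A=\tilde A$ and $p=\tilde p$. After tilting both densities, we may therefore assume

$$
A'(0)=\tilde A'(0),\qquad A''(0)\ne\tilde A''(0).
$$

By the implicit function theorem, for small $\lambda>0$ there is $s=s(\lambda)$, tending to zero with $\lambda$, such that

$$
\int_0^1\tilde A'(s+\lambda u)\,du=\int_0^1A'(\lambda u)\,du .
$$

Equivalently, $\tilde A(s+\lambda)-\tilde A(s)=A(\lambda)$, and so $p_\lambda/p=\tilde p_{s+\lambda}/\tilde p_s$.

Consider two bandits. The first has reward densities $(p,p_\lambda)$ and visibility $\min\{1,\tilde p_s/p\}$. The second has $(\tilde p_s,\tilde p_{s+\lambda})$ and visibility $\min\{1,p/\tilde p_s\}$. Both visibilities are bounded away from zero. By the ratio identity, each action produces the same distribution of observations in both bandits.

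The differences of means are $\lambda A''(0)+o(\lambda)$ and $\lambda\tilde A''(0)+o(\lambda)$, which are distinct for small $\lambda$. Make the first action free, and price the second strictly between these two numbers. The two bandits then have opposite optimal actions, so (i) fails. ∎

For example, unrestricted rewards on two known values are learnable, and on three they are not. Gaussian rewards conditioned to lie in $[0,1]$ are learnable if the scale parameter is known, and are not if it can take two values.

### 4.2 The Cost of an Unknown Monitor

**Theorem 4.** *Consider priced bandits with $K,T\ge2$ and known lower bounds on the visibility.*

*(a) For every ordered $B$-bounded family, there is an algorithm with regret*
$$
O\Big(\sqrt{(K+B)\,T\log(KBT)/\rho}\Big).
$$
*For every $B\ge16$, there is such a family on three values for which, whenever $\rho\le1/4$, every algorithm has worst-case regret $\Omega\big(\min\{T,\sqrt{(K+B)T/\rho}\}\big)$.*

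*(b) For binary rewards and $\rho_-\le\rho_+\le1/2$, the minimax regret is, up to a factor $O(\sqrt{\log(KT)})$,*
$$
\min\Big\{T,\ \sqrt{\big(K/\rho_++1/\rho_-\big)T}\Big\}.
$$

*Proof.* Below, $C$ denotes an absolute constant.

**Upper bounds.** Let $\Gamma=(K+B)/\rho$ and $\ell=\log(KBT)$ in (a). Let $\Gamma=K/\rho_++1/\rho_-$ and $\ell=\log(KT)$ in (b). We use phased elimination [16].

In phase $i$, build a $2^{-i}$-accurate model of the surviving actions, with failure probability $T^{-2}$. By Theorems 1 and 2, this takes at most $C\Gamma\ell\,4^i$ rounds, all spent on surviving actions. Then discard every action whose estimated net value is more than $2\cdot2^{-i}$ below the best estimate.

If no phase fails, an optimal action always survives, and every action played in phase $i$ has gap at most $8\cdot2^{-i}$. Failures contribute $O(1)$. The regret is therefore at most

$$
O(1)+\sum_{i\ge1}8\cdot2^{-i}\min\{T,\,C\Gamma\ell\,4^i\}=O\big(\sqrt{\Gamma\ell T}\big).
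$$

**Lower bounds.** We use the divergence decomposition and the Bretagnolle–Huber inequality [17, Lemma 15.1 and Theorem 14.2] in the following form. Suppose that one action has gap at least $g$ in a first instance, and all other actions have gap at least $g$ in a second. Then the two regrets sum to at least

$$
\frac{gT}{4}\exp\Big(-\sum_e\mathbb E_1[N_e]\,\mathrm{KL}_e\Big). \tag{5}
$$

Here $N_e$ counts plays of $e$, and $\mathrm{KL}_e$ is the relative entropy between its observation distributions in the two instances. We bound $\mathrm{KL}_e$ by the $\chi^2$ divergence, and take $\varepsilon\le1/4$ throughout.

*The family for (a).* Let $\beta=2/B$. For $x\in[1/2,1]$, define distributions on $(0,\frac12,1)$ by

$$
p_x=\frac{(x,\,1,\,\beta/x)}{Z_x},\qquad q_x=\frac{(\beta/x,\,1,\,x)}{Z_x},\qquad Z_x=1+x+\frac\beta x .
$$

They are all tilts of one distribution, so the family is ordered. The unnormalized entries lie in $[\beta,1]$ and $Z_x\in[3/2,17/8]$, so it is $B$-bounded. The means of $q_x$ and $p_x$ are $(1\pm\Delta_x)/2$, where

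$$
\Delta_x=\frac{x-\beta/x}{Z_x},\qquad \frac{d\Delta_x}{dx}\ge\frac1{Z_x^2}\ge\frac16 .
$$

*The term $K/\rho$.* Take $m\equiv\rho$ and zero prices. In the first instance, action 1 has distribution $q_{1-\varepsilon}$ and the others have $q_{1-2\varepsilon}$. One of the others is played at most $T/(K-1)$ times in expectation. In the second instance, change its distribution to $q_1$.

Then $g\ge\varepsilon/12$, and the sum in (5) is at most $C\rho\varepsilon^2T/K$. Choose $\varepsilon=\frac14\min\{1,\sqrt{K/(\rho T)}\}$.

*The term $B/\rho$.* In instance $x$, one action has distribution $q_x$ and all others have $p_x$. The visibility is

$$
m=\rho Z_x\,(1/x,\ 1,\ 1/x),
$$

whose entries lie in $[\rho,1]$. Under $p_x$, the three values are displayed with probabilities $\rho\,(1,1,\beta/x^2)$. Under $q_x$ these are reversed, and in both cases $\bot$ has probability at least $3/8$.

Between instances $x=1-\varepsilon$ and $x=1$, every action therefore has $\mathrm{KL}_e\le C\rho\beta\varepsilon^2$. Give the special action the price $(\Delta_{1-\varepsilon}+\Delta_1)/2$ and make the others free, so that $g\ge\varepsilon/12$. Choose $\varepsilon=\frac14\min\{1,\sqrt{B/(\rho T)}\}$.

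*The term $K/\rho_+$.* Repeat the argument for $K/\rho$ with $m\equiv\rho_+$, using Bernoulli means $\frac14$, $\frac14+\varepsilon$, $\frac14+2\varepsilon$ in place of $q_{1-2\varepsilon}$, $q_{1-\varepsilon}$, $q_1$.

*The term $1/\rho_-$.* All actions but one are free and pay zero. The special action has success probability $x\in\{\frac12-\varepsilon,\frac12\}$ and price $(1-\varepsilon)/2$, so $g=\varepsilon/2$. Take $m(0)=\rho_-$ and $m(1)=1/(4x)\in[\frac12,1]$.

The special action displays a one with probability $1/4$ in both instances, and a zero with probability $\rho_-(1-x)$. Hence $\mathrm{KL}_e\le C\rho_-\varepsilon^2$. Choose $\varepsilon=\frac14\min\{1,1/\sqrt{\rho_-T}\}$.

In each of the four cases, (5) gives regret $\Omega(\varepsilon T)$. Taking the larger of the two bounds in each part completes the proof. ∎

If $m$ is known, the agent can reweight each displayed reward by $1/m(r)$. For binary rewards, it can use the more visible value alone. Bernstein's inequality and the same elimination scheme then give $\Gamma=K/\rho$ and $\Gamma=K/\rho_+$, which match the constant-visibility lower bounds above. Not knowing the monitor thus adds $B/\rho$ or $1/\rho_-$ to $\Gamma$, *a term that does not grow with the size of the environment*.

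## 5 Discussion

A truthful monitor that looks at the reward can make the optimal policy impossible to identify. We showed that a known ordered reward family rules this out, and that no other family closed under tilting does. We also determined the resulting worst-case regret up to logarithms.

**Advantages.** First, the agent never models the monitor function, which may be discontinuous or, in Theorem 1, chosen adversarially from the past. Second, the guarantees remain valid as reward distributions merge, where the individual means are no longer identifiable. Third, the reward model can be built from the data that directed exploration already collects.

**Limitations and Future Work.** First, the reward family must be known, and we have not analyzed misspecification. Without closure under tilting, we prove only that being ordered is sufficient.

Second, we compare environment pairs under a common visibility. This is possible when all joint pairs are reachable, but may fail if the monitor state is tied to the environment state.

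Third, adding a constant to all rewards is harmless in continuing tasks, but not when the agent can choose to terminate. That case requires absolute means, and hence further assumptions.

Finally, our regret bounds concern priced bandits. In general Mon-MDPs, Corollary 1 pays for a full trip to the goal with every sample. Using the rewards displayed along the way may reduce this cost.
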